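# Envelope Models across Numbers of Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random intercept model with multivariate responses, the envelope depends on two choices made by the investigator: the number of visits and the linear coding of the responses. We ask what an envelope assumption says about the population when it is made for several numbers of visits, and we determine all sequences of envelope dimensions that can occur. For one predictor and envelope dimension $u$, there are two sharp thresholds. Every population can be recoded to satisfy the assumption at any $2u-1$ numbers of visits. At $2u$ numbers of visits, the assumption bounds all envelope dimensions, however many responses there are. At more than $u(u+1)/2$, it forces a single split of the responses into a material part of dimension at most $u$ and an immaterial part. This split need not be orthogonal. It defines an envelope model that is invariant under every linear recoding. For this model we give an explicit estimator that improves on the standard one and is asymptotically optimal among regular equivariant estimators.

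**Keywords:** Envelope method, mixed effects model, equivariance, matrix pencil, efficiency gain.

## 1 Introduction

### 1.1 Literature review

Cook et al. (2010) introduced the envelope as the smallest reducing subspace of the error covariance that contains the regression coefficients. Variation orthogonal to the envelope is immaterial, and removing it can make estimation much more efficient. Because the construction uses orthogonality, it is not preserved by linear transformations of the responses. Cook and Su (2013) dealt with diagonal transformations by estimating a scale for each response.

Envelopes have been extended to several covariance matrices (Su and Cook, 2013), matrix-valued responses (Ding and Cook, 2018) and growth curves (Cook et al., 2021). For longitudinal data, Shi et al. (2021) proposed the mixed effects envelope, which is built from the within-subject covariance $\Sigma_\varepsilon$. They also showed that, with a random intercept of covariance $\Sigma_b$ and $J$ visits, the classic envelope is built from $\Sigma_b+\Sigma_\varepsilon/J$. One population therefore has a whole sequence of envelopes. To our knowledge, the relations among them have not been studied.

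In this paper, we ask how the envelope can vary with $J$, and what remains of an envelope assumption once neither $J$ nor the coding is taken as given. A simple system of inequalities describes all possible sequences of dimensions. For a coefficient matrix of rank one, we determine exactly which dimension bounds a given population can meet after recoding. The answer depends on a single integer, the dimension of an *invariant envelope*. We then estimate under the invariant envelope, allowing several predictors, unbalanced data and time-varying predictors. This gives an efficiency gain with equivariance under all nonsingular transformations, rather than only diagonal ones.

Several ingredients come from elsewhere. Diagonalizing two scatter matrices to obtain invariant coordinates is the idea behind Tyler et al. (2009). Eck et al. (2020) built envelope estimators from sample eigenvectors. Our information calculation for two covariance components parallels the one for source separation in Pham and Cardoso (2001). Zeros of Krylov determinants of matrix polynomials appear in the separation of variables of Sklyanin (1995). Our recoding uses rational Krylov subspaces (Ruhe, 1984), and solves an inverse problem in the spirit of Greenbaum et al. (1996), who prescribed the convergence of a Krylov method for a single matrix.

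### 1.2 Notation

Individual $i=1,\ldots,n$ has responses $Y_{ij}\in\mathbb R^r$ and predictors $X_{ij}\in\mathbb R^p$ at visits $j=1,\ldots,J_i$. These are the columns of $Y_i$ and $X_i$. We write $e_k$ for a coordinate vector, $\mathbf 1$ for a vector of ones, and $x_+=\max(x,0)$. For a square matrix $M$ and a subspace $\mathcal B$, let
$$\mathcal E_M(\mathcal B)=\mathcal B+M\mathcal B+M^2\mathcal B+\cdots .$$
For symmetric $M$, this is the $M$-envelope of $\mathcal B$. It then equals the direct sum of the projections of $\mathcal B$ onto the eigenspaces of $M$ (Cook et al., 2010, 2013).

### 1.3 Organization of the paper

Section 2 defines the sequence of envelopes. Section 3 characterizes their dimensions, gives examples, and treats estimation and efficiency. Section 4 discusses the limits of the results. All proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Mixed effects model

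We work with the random intercept model
$$Y_{ij}=\alpha+\beta X_{ij}+b_i+\varepsilon_{ij},\tag{1}$$
where $b_i\sim N(0,\Sigma_b)$ and $\varepsilon_{ij}\sim N(0,\Sigma_\varepsilon)$ are independent of one another and of the design. Both covariances are positive definite. We call $(\beta,\Sigma_b,\Sigma_\varepsilon)$ a *population*. Let $\mathcal B=\mathrm{span}(\beta)$ and $d=\dim\mathcal B\ge1$.

A *recoding* replaces every $Y_{ij}$ by $GY_{ij}$ for one nonsingular matrix $G$. The population becomes $(G\beta,G\Sigma_bG^T,G\Sigma_\varepsilon G^T)$. A change of units is a recoding, and so is replacing systolic and diastolic blood pressure by mean arterial pressure and pulse pressure.

### 2.2 Classic envelopes at different numbers of visits

Suppose that there are $J$ visits and that the predictors are constant in time. The covariance of the stacked responses maps $\mathbf 1\otimes x$ to $\mathbf 1\otimes(\Sigma_\varepsilon+J\Sigma_b)x$. As in Proposition 1 of Shi et al. (2021), the classic envelope is therefore $\mathbf 1\otimes\mathcal E_J$, where
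$$\mathcal E_J=\mathcal E_{M(t_J)}(\mathcal B),\qquad M(t)=(1-t)\Sigma_\varepsilon+t\Sigma_b,\qquad t_J=\frac J{J+1}.$$
We let $J$ range over $\{0,1,2,\ldots,\infty\}$, with $t_\infty=1$. Then $\mathcal E_0$ is the mixed effects envelope and $\mathcal E_\infty$ is the envelope of the between-subject covariance. Let
$$u_J=\dim\mathcal E_J,\qquad U=\max_Ju_J .$$

## 3 The invariant envelope model

### 3.1 Conditions

Let $(\Gamma,\Gamma_0)$ be a nonsingular $r\times r$ matrix with $\Gamma\in\mathbb R^{r\times u}$. It need not be orthogonal. Consider the following conditions.

*Condition 1.* $\Gamma_0^T\beta=0$.

*Condition 2.* $\Gamma^T\Sigma_\varepsilon\Gamma_0=\Gamma^T\Sigma_b\Gamma_0=0$.

They say that, for every design, the trajectory $\Gamma_0^TY_i$ is unaffected by the predictors and is independent of $\Gamma^TY_i$ given the design. Requiring orthogonality as well gives the random intercept case of Conditions $1^\circ$ and $2^\circ$ of Shi et al. (2021). We define the invariant envelope and its dimension by
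$$\mathcal K=\mathcal E_{\Sigma_b\Sigma_\varepsilon^{-1}}(\mathcal B),\qquad\kappa=\dim\mathcal K .$$

**Proposition 1.**

(a) Recoding by $G$ replaces $\mathcal K$ by $G\mathcal K$. There is a *canonical coding* in which $\Sigma_\varepsilon=I_r$, $\Sigma_b=\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$ and $\mathcal K=\mathrm{span}(e_1,\ldots,e_\kappa)$.

(b) The smallest $u$ for which Conditions 1 and 2 can hold is $\kappa$.

(c) The subspaces $M(t)^{-1}\mathcal B$, $0\le t\le1$, together span $\Sigma_\varepsilon^{-1}\mathcal K$.

### 3.2 Possible envelope dimensions

We first give two restrictions that hold in every coding.

**Proposition 2.** Every population satisfies the following.

(a) For each integer $k$ with $d<k\le U$,
$$\sum_J(k-u_J)_+\le\binom{k-d+1}{2}.\tag{2}$$
In particular, $u_J=U$ for all but finitely many $J$.

(b) $\kappa\le U$, with equality in a canonical coding.

By part (b), if every $\mathcal E_J$ has dimension at most $u$, then one split with at most $u$ material combinations serves all designs. This is so even if the envelopes are all different. The next result shows that, at rank one, Proposition 2 is the only obstacle to making the envelopes small.

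**Proposition 3.** Fix any population with $d=1$ and any sequence $(v_J)$ of positive integers. There is a recoding after which $u_J\le v_J$ for all $J$ if and only if
$$\sum_J(k-v_J)_+\le\binom k2\qquad\text{for }k=2,\ldots,\kappa.\tag{3}$$
In that case the recoding can be chosen so that $u_J=\min(v_J,\kappa)$ for all $J$.

Letting the population vary gives a complete description at every rank.

**Corollary 1.** Let $1\le d\le\min(p,r)$. A sequence of integers $(u_J)$ between $d$ and $r$ is the sequence of envelope dimensions of some population of rank $d$ if and only if (2) holds for $d<k\le\max_Ju_J$. The population can be chosen with $\kappa=\max_Ju_J$.

We can now say what it means to assume an envelope at several numbers of visits. Let $\mathcal J$ be a set of $s$ values of $J$, let $d\le u\le r$, and put $\bar u=u-d+1$. Consider the assumption
$$u_J\le u\quad\text{for all }J\in\mathcal J.\tag{4}$$

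**Corollary 2.**

(a) Let $s\le2\bar u-1$. Some population of rank $d$ satisfies (4), has $\kappa=r$, and has $u_J=r$ for every $J\notin\mathcal J$. If $d=1$, every population satisfies (4) after a recoding.

(b) Let $s\ge2\bar u$. Then (4) implies
$$\kappa\le U\le u^*:=d-1+\left\lfloor\frac{2s+1-\sqrt{(2s+1)^2-8s\bar u}}{2}\right\rfloor,$$
and $\kappa=U=u^*$ is possible whenever $r\ge u^*$. If $d=1$, a population satisfies (4) after some recoding if and only if $\kappa\le u^*$.

(c) In (b), $u\le u^*\le2u-d$. Moreover, $u^*=u$ if and only if $s>\bar u(\bar u+1)/2$.

For example, take one predictor and $u=3$. Assuming (4) at five numbers of visits says nothing about the population beyond the coding used. At six it is equivalent, up to recoding, to $\kappa\le4$. At seven or more it is equivalent, up to recoding, to $\kappa\le3$. None of these numbers depends on $r$.

Since $u_0\le U$, the corollary also justifies the model of Shi et al. (2021) in a new way. Classic envelopes of dimension at most $u$ at more than $\bar u(\bar u+1)/2$ numbers of visits force a mixed effects envelope of dimension at most $u$. When $u<r$, no smaller number does.

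### 3.3 Illustration

*The dimension can fall and rise again.* Let $\beta=(1,1,1)^T$, $\Sigma_\varepsilon=\mathrm{diag}(5,4,1)$ and $\Sigma_b=\mathrm{diag}(1,2,3)$. Then $u_J$ is the number of distinct values among $5+J$, $4+2J$ and $1+3J$. It equals 2 for $J=1,2,3$ and equals 3 otherwise. Here $\kappa=3$, and (2) is an equality at $k=3$.

*The common split need not be orthogonal.* For any $r\ge4$, put $E_{kl}=e_ke_l^T+e_le_k^T$ and
$$A=E_{12}+\sum_{l=3}^{r-1}E_{l,l+1},\qquad B=E_{13}-E_{24}.$$
Take $\beta=e_1$, $\Sigma_\varepsilon=2I_r+A$ and $\Sigma_b=2I_r+B$. We have
$$(A+JB)e_1=e_2+Je_3,\qquad(A+JB)^2e_1=(1+J^2)e_1 .$$
Thus $\mathcal E_J=\mathrm{span}(e_1,e_2+Je_3)$ and $\mathcal E_\infty=\mathrm{span}(e_1,e_3)$, so every envelope is a plane. However, a subspace that contains $e_1$ and reduces both covariances must contain $e_2,e_3,\ldots,e_r$ in turn. The common envelope in the usual sense is all of $\mathbb R^r$.

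Proposition 2(b) nevertheless guarantees a split with two material combinations. It is given by
$$\Gamma=(2e_1-e_2,\ 2e_1-e_3),\qquad\mathcal K=\mathrm{span}(e_1,\ 2e_2-2e_3-e_4),\qquad\mathrm{span}(\Gamma_0)=\mathcal K^\perp .$$

### 3.4 Estimation

We now allow unbalanced data and time-varying predictors, with $r$ and $p$ fixed. Let $X_i^+$ be $X_i$ with a row of ones added on top. We assume that the pairs $(J_i,X_i)$ are i.i.d. and bounded, that $P(J_i\ge2)>0$, and that $\mathbb E(X_i^+X_i^{+T})$ is nonsingular.

An estimator of $\beta$ is *equivariant* if it is multiplied by $G$ whenever all $Y_{ij}$ are replaced by $GY_{ij}+c$ with $G$ nonsingular. Let $(\tilde\beta,\tilde\Sigma_b,\tilde\Sigma_\varepsilon)$ be the standard maximum likelihood estimator under (1). We use only two of its properties: it transforms as the parameters do, and it is asymptotically linear with the efficient influence function.

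Put $V_i(\lambda)=I_{J_i}+\lambda\mathbf 1\mathbf 1^T$. Let $H(\lambda)$ be the $p\times p$ Schur complement of the top left entry of $\mathbb E\{X_i^+V_i(\lambda)^{-1}X_i^{+T}\}$. Define
$$\tau(\lambda,\mu)=\mathbb E\,\mathrm{tr}\{V_i(\lambda)V_i(\mu)^{-1}\},\qquad g(\lambda,\mu)=\tau(\lambda,\mu)-\frac{(\mathbb EJ_i)^2}{\tau(\mu,\lambda)}.$$
If $\lambda\ne\mu$ and $J_i\ge2$, then $V_i(\lambda)$ and $V_i(\mu)$ are not proportional. Hence $g(\lambda,\mu)>0$ for $\lambda\ne\mu$, by the Cauchy–Schwarz inequality. Let $\hat H$ and $\hat g$ be the versions with sample averages in place of expectations. The estimator $\hat\beta$ is computed as follows.

1. Find $\hat T$ with $\hat T\tilde\Sigma_\varepsilon\hat T^T=I_r$ and $\hat T\tilde\Sigma_b\hat T^T=\mathrm{diag}(\hat\lambda_1,\ldots,\hat\lambda_r)$. Let $z_k^T$ be row $k$ of $\hat T\tilde\beta$, and let $\hat H_k=\hat H(\hat\lambda_k)$.
2. Select the rows $\mathcal A=\{k:\ nz_k^T\hat H_kz_k>\log n\}$.
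3. For each $k\notin\mathcal A$, replace $z_k$ by $\hat W_k(\hat W_k+\hat H_k^{-1})^{-1}z_k$, where $\hat W_k=\sum_{a\in\mathcal A}z_az_a^T/\hat g(\hat\lambda_a,\hat\lambda_k)$.
4. Multiply the resulting matrix on the left by $\hat T^{-1}$.

If two of the $\hat\lambda_k$ coincide or a step is undefined, set $\hat\beta=\tilde\beta$. Beyond the standard fit, the procedure needs one generalized eigendecomposition and no optimization over subspaces.

### 3.5 Efficiency Gain

In a canonical coding, write the rows of $\beta$ as $\eta_1^T,\ldots,\eta_\kappa^T,0,\ldots,0$. We separate the material variance ratios from the immaterial ones, while allowing ties within either group.

*Condition 3.* $\lambda_a\ne\lambda_k$ whenever $a\le\kappa<k$.

Let $H_k=H(\lambda_k)$ and, for $k>\kappa$, let $W_k=\sum_{a\le\kappa}\eta_a\eta_a^T/g(\lambda_a,\lambda_k)$.

**Proposition 4.** The estimator $\hat\beta$ is equivariant. Under Condition 3, $P(|\mathcal A|=\kappa)\to1$. In a canonical coding, the rows of $\sqrt n(\hat\beta-\beta)$ then converge jointly to independent centered normal vectors, with covariances
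$$H_k^{-1}\quad(k\le\kappa),\qquad H_k^{-1}-H_k^{-1}(H_k^{-1}+W_k)^{-1}H_k^{-1}\quad(k>\kappa).\tag{5}$$
For $\tilde\beta$, the corresponding covariance is $H_k^{-1}$ for every $k$.

The gain is thus strict in every immaterial row. To see its size, take $\kappa=1$, one time-invariant predictor and $J$ visits. Put $\rho=(1+J\lambda_k)/(1+J\lambda_1)$ and $D^2=\mathrm{Var}(X)\,\beta^T(\Sigma_b+\Sigma_\varepsilon/J)^{-1}\beta$. For row $k>1$, (5) gives
$$\frac{\mathrm{avar}(\tilde\beta_k)}{\mathrm{avar}(\hat\beta_k)}=1+\frac{(J-1)(\rho-1)^2}{(J-1+\rho)D^2}.$$
With two equal arms at Mahalanobis distance one, four visits and $\rho=2$, the ratio is $3.4$. For $J\ge2$ it grows without bound as $\rho\to\infty$.

An estimator is *regular* in a submodel if its centered and scaled limit law is the same under all $n^{-1/2}$-local perturbations within that submodel.

**Proposition 5.** Let $\check\beta$ be an equivariant estimator.

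(a) Assume Condition 3. Suppose $\check\beta$ is regular in the submodel where only $\beta$ varies and its columns stay in $\mathcal K$. Then its limit law is the convolution of the limit law of $\hat\beta$ with another distribution. The estimator $\hat\beta$ is regular in this submodel.

(b) Assume $d=p$ and fix one $J\in\{0,1,\ldots,\infty\}$. Suppose $\check\beta$ is regular in the submodel where $M(t_J)$ and $\mathcal B$ are known and everything else varies. Then its limit law is the convolution of the limit law of $\tilde\beta$ with another distribution.

Part (a) shows that (5) is optimal. In part (b), the envelope $\mathcal E_J$ is known throughout the submodel, and still no gain is possible. So when $\beta$ has full column rank, a regular estimator that gains from a single envelope, including the mixed effects envelope, must depend on the coding.

## 4 Discussion

We have described how the envelope dimensions of one population can vary with the number of visits. Assumed at enough numbers of visits, an envelope implies Conditions 1 and 2, which depend on neither the design nor the coding. In a fixed coding, these conditions neither imply nor follow from the mixed effects envelope model, so the two methods suit different populations.

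The recoding in Proposition 3 depends on the population and may be badly conditioned. That proposition is also limited to rank one. At higher rank, Corollaries 1 and 2 are sharp over all populations, but we have not determined which sequences a given population attains by recoding. The efficiency results assume normality and are asymptotic at a fixed population. We have not studied finite-sample performance or random slopes.

Proposition 2(b) is special to two variance components. In the second example of Section 3.3, add a third component with covariance $I_r$, such as a clinic effect. Every combination of the three covariances still has an envelope of dimension at most two. A split that serves all three would have to be orthogonal, and we saw that there is none.

## References

Cook, R. D., Forzani, L., and Liu, L. (2021). Envelopes for multivariate linear regression with linearly constrained coefficients. arXiv:2101.00514.

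Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society: Series B*, 75:851–877.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20:927–960.

Cook, R. D. and Su, Z. (2013). Scaled envelopes: scale-invariant and efficient estimation in multivariate linear regression. *Biometrika*, 100:939–954.

Ding, S. and Cook, R. D. (2018). Matrix variate regressions and envelope models. *Journal of the Royal Statistical Society: Series B*, 80:387–408.

Eck, D. J., Geyer, C. J., and Cook, R. D. (2020). Combining envelope methodology and aster models for variance reduction in life history analyses. *Journal of Statistical Planning and Inference*, 205:283–292.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082.

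Greenbaum, A., Pták, V., and Strakoš, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17:465–469.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing*, 49:1837–1848.

Ruhe, A. (1984). Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra and its Applications*, 58:391–405.

Ryser, H. J. (1957). Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9:371–377.

Shi, Y., Ma, L., and Liu, L. (2021). Mixed effects envelope models. arXiv:2103.13221.

Sklyanin, E. K. (1995). Separation of variables: new trends. *Progress of Theoretical Physics Supplement*, 118:35–60.

Su, Z. and Cook, R. D. (2013). Estimation of multivariate means with heteroscedastic errors using envelope models. *Statistica Sinica*, 23:213–230.

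Tyler, D. E., Critchley, F., Dümbgen, L., and Oja, H. (2009). Invariant co-ordinate selection. *Journal of the Royal Statistical Society: Series B*, 71:549–592.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Supplementary Material

### Proof of Proposition 1

(a) A recoding replaces $\Sigma_b\Sigma_\varepsilon^{-1}$ by $G\Sigma_b\Sigma_\varepsilon^{-1}G^{-1}$ and $\mathcal B$ by $G\mathcal B$, so $\mathcal K$ becomes $G\mathcal K$. After recoding to $\Sigma_\varepsilon=I_r$, the space $\mathcal K$ reduces the symmetric matrix $\Sigma_b$. Orthonormal eigenbases of $\mathcal K$ and $\mathcal K^\perp$ give a canonical coding.

(b) A canonical coding exhibits Conditions 1 and 2 with $u=\kappa$. Conversely, if the conditions hold, recode by $(\Gamma,\Gamma_0)^T$. Both covariances become block diagonal, and $\mathcal B$ lies in the first block. So does $\mathcal K$, and $\kappa\le u$.

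(c) Both sides are multiplied by $G^{-T}$ under recoding, so we may use a canonical coding. Let $P_\mu$ be the eigenprojections of $\Sigma_b$. Then
$$\mathcal K=\bigoplus_\mu P_\mu\mathcal B,\qquad M(t)^{-1}=\sum_\mu\frac{P_\mu}{1-t+t\mu}.\tag{6}$$
The functions $1/(1-t+t\mu)$ are linearly independent for distinct $\mu$, which proves the claim. ∎

### Proof of Proposition 2

We use the following fact twice. If a square polynomial matrix has nullity $j$ at a point, its determinant vanishes there to order at least $j$. Indeed, a constant change of basis makes $j$ of its columns vanish at that point.

(a) For real $t$, let $u(t)=\dim\mathcal E_{M(t)}(\mathcal B)$. Let $d<k\le\max_tu(t)$, and choose $t_*$ with $u(t_*)\ge k$. The spaces $\sum_{j\le l}M(t_*)^j\mathcal B$ increase strictly with $l$ until they reach the envelope. We can therefore choose $k$ columns of $(\beta,M(t)\beta,M(t)^2\beta,\ldots)$ that are independent at $t_*$, such that $d$ of them are constant and the $l$-th remaining one has degree at most $l$.

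Some $k\times k$ minor of these columns is a nonzero polynomial of degree at most $1+\cdots+(k-d)$. At any $t$ the columns have rank at most $u(t)$. Counting zeros gives
$$\sum_{t\in\mathbb R}\{k-u(t)\}_+\le\binom{k-d+1}2.\tag{7}$$
Hence $u(t)$ equals its maximum at all but finitely many $t$; this is trivial if the maximum is $d$. That maximum is therefore $U$, and (2) follows.

(b) Let $N(z)=\Sigma_b-z\Sigma_\varepsilon$. The polynomial matrix $(\beta,N\beta,\ldots,N^{r-1}\beta)$ has rank $u_J$ at $z=-1/J$. By (a), it has rank $U$ over the field $\mathbb R(z)$. Its column space over this field is invariant under $N$, by the Cayley–Hamilton theorem.

By the Smith normal form, this column space has an $r\times U$ polynomial basis matrix $L(z)$ with a polynomial left inverse $L^-(z)$. Put $C=L^-NL$. Then $NL=LC$ and $\beta=LL^-\beta$ are polynomial identities. So for *every* real $z$, the space $\mathrm{span}\,L(z)$ has dimension $U$, contains $\mathcal B$ and is invariant under $N(z)$.

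The eigenvalues of $C(z)$ are eigenvalues of $N(z)$. Hence the polynomial $f=\det C$ satisfies $f(0)\ne0$ and $|f(z)|\le\|N(z)\|^U$. It is nonzero and has degree at most $U$.

Let $T$ give a canonical coding, with $P_\mu$ as in (6), and put $R_\mu=T^TP_\mu T$. Then
$$N(z)^{-1}=\sum_\mu\frac{R_\mu}{\mu-z},\qquad N(\mu)R_\mu=0,\qquad\sum_\mu\dim(R_\mu\mathcal B)=\kappa .$$
When $N(z)$ is nonsingular, $N(z)^{-1}\mathcal B\subseteq\mathrm{span}\,L(z)$, that is, $(I-LL^-)N^{-1}\beta=0$. Multiplying by $\mu-z$ and letting $z\to\mu$ gives
$$R_\mu\mathcal B\subseteq\mathrm{span}\,L(\mu)\cap\ker N(\mu).$$
Thus $C(\mu)$ has nullity at least $\dim(R_\mu\mathcal B)$. It follows that $f$ has at least $\kappa$ zeros, counted with multiplicity, so $\kappa\le U$.

In a canonical coding every $\mathcal E_J$ lies in $\mathcal K$, which gives equality. ∎

### Proof of Proposition 3

In any coding, $U\ge\kappa$ by Proposition 2(b). The necessity of (3) then follows from (2). Sufficiency rests on the following lemma.

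**Lemma 1.** Let $M(t)$ be a symmetric $m\times m$ matrix that is affine in $t$ and positive definite on $[0,1]$. Let $\beta\in\mathbb R^m$, and suppose that the vectors $M(t)^{-1}\beta$, $0\le t\le1$, span $\mathbb R^m$. Let $S\subset[0,1]$ be finite, with subsets $S_1,\ldots,S_m$ of sizes $|S_l|=l-1$. Then there is a positive definite $Q$ with the following properties.

(i) For each $t\in S$, the eigenvalues of $QM(t)$ are simple. Its eigenvectors $w_{1t},\ldots,w_{mt}$ can thus be chosen locally as smooth functions of the symmetric matrix $Q$.

(ii) With a suitable labeling, the functions $\phi_{lt}=\beta^Tw_{lt}$, for $1\le l\le m$ and $t\in S_l$, vanish at $Q$ and have linearly independent differentials there.

*Proof.* Property (ii) does not depend on how the eigenvectors are normalized. The whole statement is invariant under
$$(M,\beta,Q,w)\mapsto(GMG^T,\ G\beta,\ G^{-T}QG^{-1},\ G^{-T}w).$$
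We use induction on $m$. The case $m=1$ is trivial.

Let $x(t)=M(t)^{-1}\beta$. For $\gamma\ne0$, the polynomial $\det M(t)\cdot\gamma^Tx(t)$ is nonzero and has degree at most $m-1$. So the vectors $x(t)$ at any $m$ distinct points of $[0,1]$ are independent. We may therefore choose coordinates in which the $m-1$ vectors $x(t)$, $t\in S_m$, form a basis of $e_m^\perp$.

Let $M_0(t)$, $\beta_0$ and $x_0(t)$ be the leading blocks of size $m-1$. For $t\in S_m$ we have $M_0(t)x_0(t)=\beta_0$. Hence $(M_0,\beta_0)$ satisfies the hypothesis of the lemma. Let $Q_0^*$ be the matrix that it provides for $S$ and $S_1,\ldots,S_{m-1}$. Write
$$Q=\begin{pmatrix}Q_0&c\\c^T&\epsilon\end{pmatrix},$$
and work near the base point $(Q_0,c,\epsilon)=(Q_0^*,0,0)$.

On the slice $c=0$, $\epsilon=0$, the matrix $QM(t)$ is block upper triangular, with diagonal blocks $Q_0M_0(t)$ and $0$. Its eigenvectors are those of $Q_0M_0(t)$ padded with a zero, together with $w_{mt}=M(t)^{-1}e_m$ for the eigenvalue $0$. The eigenvalues of $Q_0^*M_0(t)$ are positive and simple for $t\in S$. So all $m$ eigenvalues are real and simple at the base point, and the eigenvectors extend smoothly to a neighborhood.

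On this slice, the $\phi_{lt}$ with $l<m$ are the functions of the smaller problem. For $t\in S_m$, we have $\phi_{mt}=x(t)^Te_m=0$ throughout the slice. In particular, all the required equations hold at the base point.

We next differentiate $\phi_{mt}$, $t\in S_m$, with respect to $c$. Normalize the eigenvector by $M(t)w_{mt}=(y^T,1)^T$ and call its eigenvalue $z$. Then $\phi_{mt}=x_0(t)^Ty$, and
$$Q\begin{pmatrix}y\\1\end{pmatrix}=zM(t)^{-1}\begin{pmatrix}y\\1\end{pmatrix}.$$
At the base point $y=0$ and $z=0$. Differentiation in the direction $\dot c$ gives
$$\begin{pmatrix}Q_0^*\dot y+\dot c\\0\end{pmatrix}=\dot z\,M(t)^{-1}e_m .$$
Since $e_m^TM(t)^{-1}e_m>0$, we get $\dot z=0$, and hence
$$\dot\phi_{mt}=-x_0(t)^T(Q_0^*)^{-1}\dot c .$$
The $x_0(t)$, $t\in S_m$, form a basis of $\mathbb R^{m-1}$. So the derivative of $(\phi_{mt})_{t\in S_m}$ with respect to $c$ is nonsingular.

The Jacobian of all the equations with respect to $(Q_0,c)$ is therefore block triangular with surjective diagonal blocks, and so it is surjective. The implicit function theorem gives a smooth curve of solutions $(Q_0(\epsilon),c(\epsilon),\epsilon)$ through the base point. Because $c(\epsilon)=O(\epsilon)$, the Schur complement $\epsilon-c^TQ_0^{-1}c=\epsilon+O(\epsilon^2)$ is positive for small $\epsilon>0$. Thus $Q$ is positive definite for such $\epsilon$. Simple eigenvalues and independent differentials persist by continuity. ∎

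Now assume (3). Pass to a canonical coding and recode only the first $m=\kappa$ responses. The other responses play no part, so we may take $r=m$. Replace $v_J$ by $\min(v_J,m)$, and replace $\beta$ by a vector spanning $\mathcal B$. The case $m=1$ is trivial, so let $m\ge2$. The spanning hypothesis of Lemma 1 holds by Proposition 1(c).

Let $S$ contain the finitely many $t_J$ with $v_J<m$, and set $v(t_J)=v_J$. Add irrational points of $(0,1)$ to $S$, each with $v(t)=m-1$, until
$$\sum_{t\in S}\{m-v(t)\}=\binom m2 .$$
The added points do not affect (3) for $k<m$.

The theorem of Gale (1957) and Ryser (1957) concerns zero-one matrices with prescribed row sums and column sums $c_t$ of equal total. Such a matrix exists if and only if, for every $h$, the $h$ largest row sums add to at most $\sum_t\min(c_t,h)$. Take row sums $0,1,\ldots,m-1$ and $c_t=m-v(t)$. With $k=m-h$, the condition reads
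$$\binom m2-\binom k2\le\binom m2-\sum_{t\in S}\{k-v(t)\}_+ .$$
This is (3) for $k\ge2$ and is trivial for $k\le1$. So there are sets $S_l\subseteq S$ with $|S_l|=l-1$ such that each $t\in S$ lies in exactly $m-v(t)$ of them.

Take $Q$ from Lemma 1 and recode by $G=Q^{1/2}$. The eigenvectors of $GM(t)G$ are $G^{-1}w_{lt}$, and their inner products with $G\beta$ are $\phi_{lt}$. At least $m-v(t)$ of these vanish, so $u(t)\le v(t)$ for $t\in S$.

Finally, $U=m$ by Proposition 2(b), so (7) applies with $k=m$. The points of $S$ already contribute at least $\binom m2$ to its left side. Hence $u(t)=v(t)$ on $S$ and $u(t)=m$ elsewhere. ∎

### Proof of Corollaries 1 and 2

Necessity in Corollary 1 is Proposition 2(a). For sufficiency, let $m=\max_Ju_J-d+1$. The population $\beta=\mathbf 1$, $\Sigma_b=\mathrm{diag}(1,\ldots,m)$, $\Sigma_\varepsilon=I_m$ has $\kappa=m$. By Proposition 3, it can be recoded to have dimensions $u_J-d+1$. Append $d-1$ independent responses, each affected by its own predictor, and $r-\max_Ju_J$ independent responses affected by none. Give any remaining predictors zero coefficients. This adds $d-1$ to the rank, to $\kappa$ and to every envelope dimension.

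For Corollary 2, put $q(k)=k(k-1)-2s(k-\bar u)$. By (2), assumption (4) implies
$$q(k)\ge0\quad\text{for all integers }k\text{ with }\bar u<k\le U-d+1.\tag{8}$$
Conversely, suppose that an integer $U$ between $u$ and $r$ satisfies (8). Then the sequence equal to $u$ on $\mathcal J$ and to $U$ elsewhere satisfies (2), and Corollary 1 realizes it with $\kappa=U$. When $d=1$, Proposition 3 shows that a given population can be recoded to satisfy (4) exactly when (8) holds with $\kappa$ in place of $U$.

If $s\le2\bar u-1$, every integer $k>\bar u$ has $q(k)\ge(k-2\bar u)(k-2\bar u+1)\ge0$. So (8) is no restriction, which proves (a).

If $s\ge2\bar u$, then $q(\bar u)\ge0>q(2\bar u)$. The smaller root $k_-$ of $q$ therefore lies in $[\bar u,2\bar u)$, and $q<0$ on $(k_-,2\bar u]$. Hence (8) is equivalent to $U\le d-1+\lfloor k_-\rfloor=u^*$. This proves (b) and the bounds in (c). Lastly, $u^*=u$ exactly when $q(\bar u+1)=\bar u(\bar u+1)-2s<0$. ∎

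### Proof of Proposition 4

When the $\hat\lambda_k$ are distinct, $\hat T$ is unique up to the order and signs of its rows, and these do not affect $\hat\beta$. A recoding replaces $\hat T$ by $\hat TG^{-1}$ and leaves the $z_k$ and $\hat\lambda_k$ unchanged. So $\hat\beta$ is equivariant, and we may work in a canonical coding.

*Information.* Given the design, the rows of $Y_i$ are independent with covariances $V_i(\lambda_k)$. For a normal vector with mean $\mu$ and covariance $C$, the information in a direction $(\dot\mu,\dot C)$ is
$$\dot\mu^TC^{-1}\dot\mu+\tfrac12\mathrm{tr}\{(C^{-1}\dot C)^2\}.$$
Here $C$ is block diagonal, and block $(k,l)$ of $\dot C$ is $\dot\Sigma_{\varepsilon,kl}I+\dot\Sigma_{b,kl}\mathbf 1\mathbf 1^T$. The information matrix thus has one block for each row of $(\alpha,\beta)$ and one for each pair $(\Sigma_{\varepsilon,kl},\Sigma_{b,kl})$ with $l\le k$. All blocks are nonsingular under the design assumptions. After eliminating the intercept, the information for row $k$ of $\beta$ is $H_k$.

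For $a\le\kappa<k$, Condition 3 permits the linear reparameterization
$$\Sigma_{\varepsilon,ka}=x_{ka}+y_{ka},\qquad\Sigma_{b,ka}=\lambda_ax_{ka}+\lambda_ky_{ka}.\tag{9}$$
In the direction $(x,y)$, block $(k,a)$ of $\dot C$ is $xV_i(\lambda_a)+yV_i(\lambda_k)$. The information is therefore
$$x^2\tau(\lambda_a,\lambda_k)+2xy\,\mathbb EJ_i+y^2\tau(\lambda_k,\lambda_a).$$
Minimizing over $y$ leaves $g(\lambda_a,\lambda_k)x^2$.

Let $\xi_k^T$ be row $k$ of $\tilde\beta$, and let $\tilde x_{ka}$ be the standard estimator of $x_{ka}$. For $k>\kappa$, put $\zeta_k=\sum_{a\le\kappa}\tilde x_{ka}\eta_a$. Then $\sqrt n(\xi_a-\eta_a)$, $\sqrt n\xi_k$ and $\sqrt n\zeta_k$, for $a\le\kappa<k$, converge jointly to independent centered normal vectors. Their covariances are $H_a^{-1}$, $H_k^{-1}$ and $W_k$.

*Eigenvectors.* Label the eigenvalues so that $\hat\lambda_k\to\lambda_k$ in probability. For a group of tied values $\lambda_k=\mu$, the quantities $\sqrt n(\hat\lambda_k-\mu)$ are, up to $o_p(1)$, the eigenvalues of the corresponding block of $\sqrt n(\tilde\Sigma_b-\mu\tilde\Sigma_\varepsilon)$. This symmetric block has a nondegenerate normal limit. So the $\hat\lambda_k$ are distinct with probability tending to one.

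Let $R=\tilde\Sigma_b\tilde\Sigma_\varepsilon^{-1}-\Sigma_b=O_p(n^{-1/2})$. The definition of $\hat T$ gives
$$\hat T^T\hat T=I_r+o_p(1),\qquad(\hat\lambda_k-\lambda_l)\hat T_{kl}=(\hat TR)_{kl}.$$
Hence $\hat T_{kl}=O_p(n^{-1/2})$ when $\lambda_k\ne\lambda_l$. Let $\Pi$ be $\hat T$ with these entries set to zero. It is block diagonal over the groups of tied values, and $\Pi^T\Pi=I_r+o_p(1)$.

For $a\le\kappa<l$, (9) gives $R_{la}=(\lambda_a-\lambda_l)\tilde x_{la}+O_p(n^{-1})$. Therefore $\hat T_{ka}=-\sum_{l>\kappa}\Pi_{kl}\tilde x_{la}+o_p(n^{-1/2})$ for $a\le\kappa<k$, and
$$z_a=\sum_{l\le\kappa}\Pi_{al}\eta_l+o_p(1),\qquad z_k=\sum_{l>\kappa}\Pi_{kl}(\xi_l-\zeta_l)+o_p(n^{-1/2}).$$

*Selection and shrinkage.* By (6), the $\eta_l$ within a group of tied material values are linearly independent. So $\|z_a\|$ is bounded away from zero in probability for $a\le\kappa$, while $z_k=O_p(n^{-1/2})$ for $k>\kappa$. Thus $P(\mathcal A=\{1,\ldots,\kappa\})\to1$. Since $\Pi$ is asymptotically orthogonal on each group, $\hat W_k\to W_k$ in probability.

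The matrices $H_k$ and $W_k$ are constant on each immaterial group, and $\hat T^{-1}=\Pi^T+o_p(1)$. So $\Pi$ cancels in step 4. Up to $o_p(n^{-1/2})$, the transposed rows of $\hat\beta$ are
$$\xi_a\quad(a\le\kappa),\qquad\xi_k-H_k^{-1}(H_k^{-1}+W_k)^{-1}(\xi_k-\zeta_k)\quad(k>\kappa).\tag{10}$$
In the normal limit, the second expression is the residual from regressing $\xi_k$ on $\xi_k-\zeta_k$. This gives (5). ∎

### Proof of Proposition 5

We use Hájek's convolution theorem (van der Vaart, 1998, Theorem 8.8). It applies to a model that is differentiable in quadratic mean with nonsingular information $\mathcal I$. It states that the limit law of a regular estimator of a differentiable function $\psi$ is the convolution of $N(0,\dot\psi\mathcal I^{-1}\dot\psi^T)$ with some distribution.

Enlarge a submodel by applying the maps $Y\mapsto(I_r+\Delta)Y+c$. An equivariant estimator that is regular in the submodel remains regular in the enlarged family. Indeed, a local perturbation in $(\Delta,c)$ only multiplies its error by $I_r+\Delta/\sqrt n$. We may also take $\alpha=0$.

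(a) Use a canonical coding. Let $\Delta$ have entries $\Delta_{ka}=x_{ka}$ and $\Delta_{ak}=y_{ka}$ for $a\le\kappa<k$, and zeros elsewhere. Let $h_a$ be the perturbation of $\eta_a$. Write $\eta$ for the $\kappa\times p$ matrix with rows $\eta_a^T$, and $x_k=(x_{k1},\ldots,x_{k\kappa})^T$.

To first order, the intercept changes by $c$ and the covariances change as in (9). The transposed rows of $\beta$ change by $h_a$ for $a\le\kappa$ and by $\eta^Tx_k$ for $k>\kappa$. By the information calculation above, the enlarged family has nonsingular information. Eliminating $c$ and $y$ leaves the quadratic form
$$\sum_{a\le\kappa}h_a^TH_ah_a+\sum_{k>\kappa}x_k^T(\eta H_k\eta^T+G_k)x_k,\qquad G_k=\mathrm{diag}\{g(\lambda_a,\lambda_k)\}_{a\le\kappa}.$$
The normal factor in the convolution theorem thus has independent rows, with covariances $H_a^{-1}$ and $\eta^T(\eta H_k\eta^T+G_k)^{-1}\eta$. Since $W_k=\eta^TG_k^{-1}\eta$, the Woodbury identity turns the latter into
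$$W_k-W_k(H_k^{-1}+W_k)^{-1}W_k=H_k^{-1}-H_k^{-1}(H_k^{-1}+W_k)^{-1}H_k^{-1},$$
which is (5). By contiguity, (10) also holds under local perturbations of $\beta$ within $\mathcal K$. The regularity of $\hat\beta$ then follows from that of the standard estimator.

(b) Choose a coding with $M(t_J)=I_r$ and $\beta=(\beta_1^T,0)^T$, where $\beta_1$ is a nonsingular $p\times p$ matrix. Consider any direction in the unrestricted model, with derivatives $\dot\beta$ and $\dot M(t_J)$. Let $\Delta=\dot M(t_J)/2+\Omega$ with $\Omega$ skew-symmetric, so that $\Delta+\Delta^T=\dot M(t_J)$.

Since $\beta_1$ is nonsingular, the lower left block of $\Omega$ can be chosen so that $\Delta\beta$ and $\dot\beta$ have the same last $r-p$ rows. Subtracting the direction generated by $\Delta$ leaves a direction that preserves $M(t_J)$ and $\mathcal B$. So the enlarged family has every direction of the unrestricted model. Restrict its parameters to a complement of the kernel of its derivative, and apply the convolution theorem. The normal factor is that of the unrestricted model, which is the limit law of $\tilde\beta$. ∎
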